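# Recovering the Coordinates of Sparse Hyperbolic Random Graphs at the Optimal Rate by Local Cross-ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperbolic random graph is a standard model for sparse, clustered networks with power-law degrees, but the methods used to infer its latent coordinates lack recovery guarantees. We determine how accurately these coordinates can be recovered at bounded average degree, for every degree exponent $\tau\in(2,3)$ and temperature $T\in(0,1)$. When the latent density is known only up to constant factors, the minimax angular error is $n^{-\sigma}$ up to logarithms, where $\sigma=\max\{(3-\tau)/2,\ 1-1/(2T)\}$. When the latent law is the standard one, the optimal error is $n^{-1/2}$ up to logarithms. Both rates are attained in polynomial time. We also recover hyperbolic distances above the connection radius to within $O(\log\log n)$. The main estimator glues local charts together and corrects them at each scale using cross-ratios estimated from four-vertex patterns.

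**Keywords:** hyperbolic embedding, graph representation learning, latent position models, minimax rates, network analysis

## 1 Introduction

Hyperbolic embedding represents each node of a network by a point in a negatively curved space, with a radius that describes popularity and an angle that describes similarity. It is used for routing (Boguñá et al., 2010), visualisation (García-Pérez et al., 2019) and representation learning (Nickel and Kiela, 2017). Its main statistical justification is the hyperbolic random graph of Krioukov et al. (2010), which combines bounded average degree, many triangles and power-law degrees.

Whether the coordinates of this model can be recovered from its graph, and how accurately, has to our knowledge remained open. A typical vertex has a bounded number of neighbours, and a typical edge spans an angle of order $1/n$. Errors made in one small region can therefore accumulate around the circle.

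What limits the accuracy? Suppose we stretch the angles smoothly and adjust the radii to compensate. Short edges hardly register the change, because a smooth map of the circle is locally close to the boundary action of a hyperbolic isometry. The evidence against the deformation comes from long edges. We show that, when the latent density is unknown, the optimal error is the inverse square root of their number.

**Outline and contributions.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the algorithms and their guarantees:

- Theorem 1 recovers distances.
- Theorem 2 recovers angles when the latent density is unknown.
- Theorem 3 gives a faster rate under the standard latent law.
- Theorem 4 shows that both angular rates are optimal up to logarithms.

Section 5 discusses limitations. The longer proofs are in the appendices.

**Notation.** Constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on the fixed model parameters unless indicated. The symbol $\tilde O$ also hides a fixed power of $\log n$. "With high probability" means with probability $1-o(1)$, and $n$ is always sufficiently large. Differences on a circle or in $\mathbb Z/M\mathbb Z$ are measured cyclically.

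## 2 Related Work

**Hyperbolic embedding of networks.** Likelihood and spectral methods were developed by Boguñá et al. (2010), Bläsius et al. (2018) and García-Pérez et al. (2019). Papadopoulos et al. (2015) and Bläsius et al. (2018) use common neighbours to place the hubs. Muscoloni et al. (2017) space the vertices evenly in an estimated cyclic order, and Theorem 3 uses a weighted version of that idea. These papers assess the accuracy of their final embeddings by experiment. Li et al. (2023) prove rates for a hyperbolic latent space model with growing degrees.

**Latent position recovery.** Guarantees for Euclidean and manifold models include Arias-Castro et al. (2021), Dani et al. (2021) and Giraud et al. (2023). Huang et al. (2026a,b) treat general manifolds and metric measure spaces. These results concern degrees that grow with $n$. They do not cover a model with bounded average degree in which the connection range varies polynomially between vertices.

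**Techniques.** Pruning long edges by counting common neighbours appears in Abraham et al. (2015). Cancelling vertex effects in a logistic model by comparing four-vertex patterns is due to Charbonneau (2017) and Graham (2017), who observe the pair covariates. Ours are latent. Gluing local charts is standard in manifold learning (Zhang and Zha, 2004). Our addition is a correction at every scale that prevents gluing errors from accumulating.

## 3 Theoretical properties of the hyperbolic random graph

Fix $\tau\in(2,3)$, $T\in(0,1)$ and $\nu>0$, and put
$$\beta=\tau-1,\qquad a=1/T,\qquad \gamma=\min\{\beta,a\},\qquad \sigma=1-\gamma/2,\qquad R=2\log(n/\nu).$$
Note that $0<\sigma<1/2$. The hyperbolic distance between points $X_i=(r_i,\theta_i)$ and $X_j=(r_j,\theta_j)$ satisfies
$$\cosh d_{ij}=\cosh(r_i-r_j)+2\sinh r_i\sinh r_j\sin^2\frac{\theta_i-\theta_j}{2}.\tag{1}$$

**Definition 1 (Hyperbolic random graph).** Draw $X_1,\dots,X_n$ independently from a law $P$. Given these points, the adjacency entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
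$$p_{ij}=\big(1+e^{a(d_{ij}-R)/2}\big)^{-1}.$$
Under the *standard law* $P_0$, the angle is uniform and the radius is independent of it, with density proportional to $\sinh(\beta r/2)$ on $[0,R]$.

The *weight* of vertex $i$ is $w_i=e^{(R-r_i)/2}\le n/\nu$. Its *position* is $x_i=n\theta_i/2\pi$, on a circle of length $n$. Let $\mathcal P$ be the class of laws whose density in $(w,\theta)$ satisfies
$$B^{-1}w^{-\beta-1}\mathbf 1\{2\le w\le n^{3/4}\}\ \le\ h(w,\theta)\ \le\ Bw^{-\beta-1}\mathbf 1\{w\ge 1/2\}.$$
Here $B$ is any sufficiently large constant, so that $P_0\in\mathcal P$. The density need not be smooth, and weight may depend on angle. Our algorithms know $\tau,T,\nu$ and $B$.

Part (a) of the next lemma is the familiar description of the model by weights (Bringmann et al., 2019).

**Lemma 1.** *Consider two points with weights at least $1/2$.*

*(a) We have $\max\{1,e^{(d_{ij}-R)/2}\}\asymp\max\{1,|x_i-x_j|/(w_iw_j)\}$. Hence $p_{ij}\asymp\min\{1,(w_iw_j/|x_i-x_j|)^a\}$.*

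*(b) If $w_i,w_j\lesssim\sqrt n$ and $|x_i-x_j|\ge1$, then*
$$e^{d_{ij}}=\sinh r_i\sinh r_j\,|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_j}|^2\,\big(1+O(|x_i-x_j|^{-2})\big).$$

*Proof.* By (1),
$$e^{d_{ij}}\asymp e^{|r_i-r_j|}+e^{r_i+r_j}|\theta_i-\theta_j|^2.\tag{2}$$
This also holds when a radius is below $1$, since the first term then dominates. Dividing by $e^R$ and using $e^{|r_i-r_j|-R}\le4$ gives (a).

In (b), the difference between $e^{d_{ij}}$ and the main term is $O(e^{|r_i-r_j|})$. The relative error is therefore $O(e^{-2\min(r_i,r_j)}|\theta_i-\theta_j|^{-2})$, and $e^{-\min(r_i,r_j)}\lesssim1/n$. ∎

The *cross-ratio* of four distinct points on the unit circle in $\mathbb C$ is
$$\chi(y_1,y_2,y_3,y_4)=\frac{(y_1-y_2)(y_3-y_4)}{(y_1-y_3)(y_2-y_4)}.$$
It is real, and the cyclic order of the points determines its sign. Any three of the points, together with $\chi$, determine the fourth.

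Hyperbolic isometries act on the circle by Möbius maps. These preserve $\chi$ and can send any triple of distinct points to any other. Isometries do not change the law of the graph, so we measure angular error up to a Möbius map.

Consider four vertices with weights $O(\sqrt n)$ whose positions are at mutual distances of order $\ell$. The odds of an edge are $e^{a(R-d_{ij})/2}$, so Lemma 1(b) gives
$$\frac{p_{12}p_{34}(1-p_{13})(1-p_{24})}{p_{13}p_{24}(1-p_{12})(1-p_{34})}=|\chi|^{-a}\big(1+O(\ell^{-2})\big).\tag{3}$$
The radii cancel. We can therefore estimate angles accurately without accurate estimates of the radii or the density.

## 4 Embedding by local cross-ratios

### 4.1 The indexing algorithm

Let $V_0$ and $V_1$ be the vertices with odd and even labels, and let $D_i$ be the number of neighbours of $i$ in $V_0$. Put
$$w_0=(\log n)^{2/(2-\beta)},\qquad \ell_0=w_0^2,\qquad \mathcal B(w)=\{i:\ w\le D_i\le 2C_0^2w\}.$$
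Thus $w_0^{2-\beta}=\log^2n$. A vertex is *located* if $D_i\ge w_0$. The *landmarks* are the vertices of $\mathcal B(w_0)\cap V_0$. The constants $C_0,c_1,C_1,Q$ are chosen in Appendix A.

> **Algorithm 1: Cyclic indexing**
>
> 1. Form a graph $H$ by joining landmarks that have at least $c_1\log^2n$ common landmark neighbours.
> 2. Delete the $H$-ball of radius $C_1+1$ around one landmark. In what remains, take a shortest path of maximum length. Every $Q$-th vertex of this path is a *beacon*. Call the beacons $b_0,\dots,b_{M-1}$.
> 3. Label each landmark by the index of a nearest beacon in $H$.
> 4. For each located vertex $i$, find a shortest interval of $\mathbb Z/M\mathbb Z$ containing the labels of more than half of its landmark neighbours. Let $u(i)$ be any element of this interval.
> 5. From each other vertex, run breadth-first search in the original graph, with ties broken by label. Copy the index of the first located vertex discovered, or use $0$ if there is none.

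**Proposition 1.** *Uniformly over $P\in\mathcal P$, the following hold with high probability.*

1. *The beacons are in cyclic order, with gaps between $\ell_0$ and $C\ell_0$. In particular, $M\asymp n/\ell_0$.*
2. *Every located vertex satisfies $|x_i-x_{b_{u(i)}}|\le Cw_iw_0$.*
3. *There is a set $\mathcal G$ on which $|x_i-x_{b_{u(i)}}|=\tilde O(w_i)$. It contains every vertex of weight at least $C_0w_0$, and all but $o(n)$ of the vertices in components of size greater than $\log^Cn$.*

So $\mathcal G$ contains almost all of any giant component, including its vertices of bounded degree.

**Theorem 1.** *Place vertex $i$ at angle $2\pi u(i)/M$, with weight $D_i$ clipped to $[1,n/\nu]$. Let $\hat d_{ij}$ be the resulting hyperbolic distances. Uniformly over $P\in\mathcal P$, with high probability,*
$$\big|\max\{\hat d_{ij},R\}-\max\{d_{ij},R\}\big|\le C\log\log n\qquad\text{for all }i,j\in\mathcal G.$$

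*Proof.* By (A.1) in Appendix A, the estimated and true weights agree up to a factor $\tilde O(1)$. By Proposition 1, the estimated difference of positions is within a constant factor of
$$|x_{b_{u(i)}}-x_{b_{u(j)}}|=|x_i-x_j|+\tilde O(w_i+w_j).$$
Since $w_i+w_j\le4w_iw_j$, the claim follows from Lemma 1(a). ∎

### 4.2 The cross-ratio algorithm

The gaps between beacons are known only up to constant factors, so the angles in Theorem 1 may be wrong by a constant. We now refine them.

Write $z_u=e^{\mathrm i\theta_{b_u}}$. For a quadruple of indices $\mathbf u$, put $\lambda(\mathbf u)=\log|\chi(z_{u_1},\dots,z_{u_4})|$. Call $\mathbf u$ *$L$-spaced* if its six pairwise index distances lie in $[L,10L]$. We estimate $\lambda$ on all such quadruples at the scales
$$L_0=\lceil\log n\rceil,\quad KL_0,\quad K^2L_0,\quad\dots\quad\text{up to }M/100.$$
The integer $K>22$ and the constant $\kappa\le1/K$ are chosen in Appendix B.

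To *place* an index from three already placed indices means to put it at the point prescribed by their estimated cross-ratio. The sign of that cross-ratio is known from the order of the indices.

> **Algorithm 2: Gluing**
>
> **Input:** Estimates of $\lambda$ at a scale $L'$, and an index interval $J$ with $20L'\le|J|\le\min\{100KL',M\}$.
>
> 1. Mark every $L'$-th index of $J$. Put the first three marks at distinct points of the circle. Place each further mark from the preceding three.
> 2. Place each $v\in J$ from three consecutive marks that form an $L'$-spaced quadruple with it.
>
> **Output:** Points $\tilde y_v$, $v\in J$.

One triple of marks can serve all indices within $L'$ of a given index: take three consecutive marks at distances between $2L'$ and $5L'$ from it.

> **Algorithm 3: Multiscale cross-ratio estimation**
>
> For each scale $L$ in increasing order, and each $L$-spaced $\mathbf u$:
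>
> 1. Define the windows $I_s=\{v:|v-u_s|\le\kappa L\}$, $s=1,\dots,4$.
> 2. If $L=L_0$, set $\tilde\lambda\equiv0$. Otherwise run Algorithm 2 with $L'=L/K$ and $J=[u_1-11L,u_1+11L]$, using one triple of marks per window. Let $\tilde\lambda$ be the log absolute cross-ratio of its output.
> 3. Set $w=w_0\sqrt L$ if $\beta\le a$, and $w=w_0$ otherwise. Let $S_s=\{i\in V_1\cap\mathcal B(w):u(i)\in I_s\}$.
> 4. Summing over $\mathbf i\in S_1\times\dots\times S_4$, compute
> $$N_1=\sum A_{i_1i_2}A_{i_3i_4}(1-A_{i_1i_3})(1-A_{i_2i_4}),$$
> $$N_2=\sum e^{-a(\tilde\lambda(u(\mathbf i))-\tilde\lambda(\mathbf u))}A_{i_1i_3}A_{i_2i_4}(1-A_{i_1i_2})(1-A_{i_3i_4}).$$
> Set $\hat\lambda(\mathbf u)=a^{-1}\log(N_2/N_1)$.
>
> Finally, run Algorithm 2 on all $M$ indices, using the largest scale.
>
> **Output:** $\hat\theta_i=\arg\tilde y_{u(i)}$.

The algorithms run in polynomial time. If a step is undefined, they return an arbitrary output.

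### 4.3 Bounding the error when the density is unknown

**Theorem 2.** *Uniformly over $P\in\mathcal P$, with high probability there is a Möbius map $g$ such that the output of Algorithm 3 satisfies*
$$|g(\hat\theta_i)-\theta_i|=\tilde O\big(n^{-\sigma}+w_i/n\big)\qquad\text{for all }i\in\mathcal G.$$

The first term dominates for all weights up to $\sqrt n$. The proof is in Appendix B.

Gluing can multiply the error by a large constant at every scale. Step 4, however, uses the glued chart only to compare indices within a short window. It is therefore sensitive only to the variation of the gluing error within that window, which is smaller than the previous error by a factor of order $K$.

### 4.4 Bounding the error under the standard law

Under $P_0$, the length of an arc can be estimated by counting vertices in it. Selecting those vertices by degree causes a difficulty, because one large hub raises degrees along a long arc. We remove this influence by a self-consistent reweighting.

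Let $\varphi(s)=\min\{1,(2-s)_+\}$. Let $\psi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to $1$ on $[2,4C_0^2]$, and zero outside $(1,4C_0^2+1)$. Solve
$$s_i=w_0^{-1}\sum_{j\in V_0}A_{ij}\varphi(s_j),\qquad i\in V_0,\tag{4}$$
by iteration from zero, and set
$$\check\theta_i=2\pi\,\frac{\sum_{j\in V_0:\,u(j)<u(i)}\psi(s_j)}{\sum_{j\in V_0}\psi(s_j)}.$$

**Theorem 3.** *Under $P_0$, with high probability the iteration converges geometrically, and there is a rotation or reflection $g$ such that*
$$|g(\check\theta_i)-\theta_i|=\tilde O\big(n^{-1/2}+w_i/n\big)\qquad\text{for all }i\in\mathcal G.$$

The proof is in Appendix C.

### 4.5 Optimality

Call an estimate *$\delta$-accurate at weight $w$* if some Möbius map brings the estimated angle within $\delta$ of the truth for all but a fraction $c_*$ of the vertices with weights in $[w,2w]$.

**Theorem 4.** *There are constants $c_*,c>0$ such that, for every estimator and every $w\in[2,\sqrt n]$:*

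*(a) for some $P\in\mathcal P$, the estimator is $(cn^{-\sigma}/\log n)$-accurate at weight $w$ with probability at most $2/3$;*

*(b) under $P_0$, it is $cn^{-1/2}$-accurate at weight $w$ with probability at most $2/3$.*

The proof is in Appendix D. The bounds hold for vertices of polynomially large degree, so they do not arise from isolated or poorly connected vertices.

For example, $\tau=2.1$ and $T=0.7$ give the minimax rate $n^{-0.45}$. With $\tau=2.9$ and $T=0.3$, the rate is only $n^{-0.05}$. Raising that temperature to $0.8$ improves the rate to $n^{-0.375}$, because it creates more long edges.

## 5 Discussion

We have shown that a hyperbolic random graph of bounded average degree determines its latent angles to polynomial accuracy, and we have identified the optimal exponents. The gap between $n^{-1/2}$ and $n^{-\sigma}$ measures how much precision comes from assuming the standard latent law.

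**Future work.**

- **Zero temperature.** Identity (3) and the lower bounds require $T>0$. We do not determine the rate for the threshold model.
- **Higher dimensions.** On spheres of dimension at least two, general smooth maps are not locally conformal, so we expect different rates.
- **Practical estimators.** We assume known parameters and have not optimised the logarithmic factors or the running time. Our results do not show that existing likelihood methods attain these rates.

## Appendix A. Proofs and supporting results for Section 4.1

The degree and neighbour counts below are binomial, once we condition on the coordinates of the one or two vertices concerned. Chernoff's inequality and a union bound control all of them with probability $1-O(n^{-10})$.

**Degrees.** Since $a,\beta>1$, Lemma 1(a) gives
$$\mathbb E[D_i\mid X_i]\lesssim\int_{1/2}^\infty w_iw\cdot w^{-\beta-1}\,dw\lesssim w_i.$$
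Neighbours with weights in $[2,3]$ already contribute at least $cw_i$ to this mean. Call $i$ *light* if $w_i\le w_0/C_0$. For a large constant $C_0$, we obtain:

> **(A.1)** Every light vertex has $D_i<w_0$. Every other vertex has $D_i\le C_0w_i$, and has at least $w_i/C_0$ light neighbours in $V_0$.

Consequently, for $w\ge w_0$,
$$\{i:C_0w\le w_i\le2C_0w\}\subseteq\mathcal B(w)\subseteq\{i:w/C_0\le w_i\le2C_0^3w\}.\tag{A.2}$$
We bound counts of landmarks from below using the left-hand set, and from above using the right-hand set. These two sets depend only on the coordinates.

*Proof of Proposition 1.*

**The graph $H$.** Every arc of length $\ell_0$ contains $\asymp\ell_0w_0^{-\beta}=\log^2n$ landmarks, including some from the left-hand set of (A.2).

For two vertices with weights of order $w_0$ at distance $t$, the lower count of common landmark neighbours has mean at least $c\log^2n$ when $t\le2\ell_0$. The upper count has mean at most $C(\ell_0/t)^a\log^2n$, because a common neighbour is at distance at least $t/2$ from one of the two.

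We can thus choose $c_1$, and then an integer $C_1$, so that $H$ joins all landmarks within distance $2\ell_0$ and none further apart than $C_1\ell_0$.

**Part 1.** Greedy steps in $H$ advance by at least $\ell_0$. The deleted ball therefore contains all landmarks within $C_1\ell_0$ of its centre, and no remaining edge passes over that centre. Cut the circle there to obtain the interval $[0,n]$.

All landmarks further than $C\ell_0$ from the ends survive and belong to one component $H'$. The two end regions are covered by $O(1)$ cliques, and a shortest path visits each clique at most twice. So other components have bounded diameter, and in $H'$,
$$\frac{|x-x'|}{C_1\ell_0}\le d_{H'}(x,x')\le\frac{|x-x'|}{\ell_0}+C,\tag{A.3}$$
with distances now measured in the interval.

Let $\xi_0,\xi_1,\dots$ be the positions along the selected path. By (A.3), for large $Q$,
$$|\xi_{t+Q}-\xi_t|\ge(Q-C)\ell_0>2C_1\ell_0.$$
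The increment $\xi_{t+Q}-\xi_t$ changes by at most $2C_1\ell_0$ when $t$ increases by one, so its sign is constant. The beacons are therefore ordered, with gaps between $\ell_0$ and $QC_1\ell_0$.

Let $\xi<\xi'$ be the endpoints of the path, and let $y>\xi'$ be a vertex of $H'$. Any path from $\xi$ to $y$ passes within $C_1\ell_0$ of $\xi'$. Hence
$$d_{H'}(\xi,y)\ge d_{H'}(\xi,\xi')+\frac{y-\xi'}{C_1\ell_0}-C.$$
Maximality gives $y-\xi'=O(\ell_0)$, and the same holds at the other end. So the gap across the cut is also between $\ell_0$ and $C\ell_0$.

**Part 2.** Each landmark is within $O(1)$ steps of a beacon in $H$, so it is within $C\ell_0$ of the beacon that labels it.

A located vertex has $w_i\gtrsim w_0$. We may assume $w_iw_0\le n$, since otherwise the claim is trivial. It has at least $cw_iw_0^{1-\beta}\gtrsim\log^2n$ landmark neighbours within distance $w_iw_0$. Beyond distance $tw_iw_0$, it has at most $Ct^{1-a}w_iw_0^{1-\beta}+C\log n$.

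For a large constant $t$, a majority therefore lie within distance $tw_iw_0$. Their labels lie in an interval of $O(w_iw_0/\ell_0)$ indices. The interval selected in Step 4 is no longer than this one and must meet it.

**Part 3.** Call a vertex *low* if its weight is below $C_0w_0$. All other vertices are located. Fix a low vertex $i$, and run breadth-first search from it in the subgraph of low vertices. Let $F$ be the first $m=\lceil w_0^a\log n\rceil$ vertices processed, or all of them if there are fewer. Let $W$ and $\ell$ be powers of $\log n$, chosen below. There are three possible failures.

*First, $|F|=m$ but $F$ has only low neighbours.* Condition on all coordinates and on the low subgraph. Each member of $F$ has a non-low vertex within distance $\ell_0$. It joins that vertex with probability at least $cw_0^{-a}$, independently of the other members. This failure has probability $o(1)$.

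*Second, $F$ has a neighbour of weight above $W$.* Condition on the set of low vertices, their coordinates and their subgraph. The other points are independent draws from $P$ conditioned on not being low. Averaging over their number, the expected number of such edges is at most
$$Cm\int_W^\infty w_0w\cdot w^{-\beta-1}\,dw=O(mw_0W^{1-\beta}).$$

*Third, processing a member of $F$ reveals a new neighbour of weight at most $W$ at distance above $\ell$.* Condition on the coordinates, where every arc of length $\ell$ has $O(\ell)$ points with high probability. Edges from the current vertex to undiscovered vertices have not yet been examined. So this failure has probability $O(m(w_0W)^a\ell^{1-a})$.

Choose $W$, and then $\ell$, to make the last two bounds $o(1)$.

The search in Step 5 agrees with the low search until it stops. If no failure occurs, there are two possibilities. Either it exhausts a component of size below $m$, or it finds a located vertex of weight at most $W$ within distance $m\ell$ of $i$. In the second case, Part 2 bounds the error by $m\ell+CWw_0=\tilde O(1)$.

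The expected number of exceptional vertices is $o(n)$, and Markov's inequality completes the proof. ∎

## Appendix B. Proofs and supporting results for Section 4.3

Condition on all coordinates and on all edges meeting $V_0$. Assume that (A.1) and Parts 1 and 2 of Proposition 1 hold. The beacons and the sets $S_s$ are then fixed, while edges within $V_1$ remain independent.

We write $C_K$ for constants that may depend on $K$. Unless stated otherwise, other constants depend on neither $K$ nor $\kappa$.

**Lemma 2 (Gluing).** *Suppose the inputs to Algorithm 2 have error at most $\epsilon\le1/C_K$. There are Möbius maps $g_1,g_2$ such that $y_v=g_1(z_v)$ and $e_v=g_2(\tilde y_v)-y_v$ satisfy*
$$|y_v-y_{v'}|\asymp\frac{|v-v'|}{|J|},\qquad |e_v|\le C_K\epsilon.$$
*If $v$ and $v'$ are placed from the same triple, then*
$$|e_v-e_{v'}|\le C\epsilon\frac{L'}{|J|}+C_K\epsilon\Big(\frac{|v-v'|}{|J|}+\epsilon\Big).\tag{B.1}$$
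*When $J$ contains all the indices, $g_1$ is the identity.*

*Proof.* The beacons of $J$ span an arc of angle $\alpha\asymp|J|/M$. If $\alpha\ge1$, let $g_1$ be the identity. Otherwise centre the arc at zero and let $g_1$ send $\tan(\theta/2)$ to $\alpha^{-1}\tan(\theta/2)$. Its derivative is of order $1/\alpha$ on the arc, which gives the first claim.

Placement commutes with Möbius maps. Choose $g_2$ to send the first three marks to their points $y_v$, and work in these coordinates.

Consider placing an index $v$. Let $\bar y_v$ be the point obtained from the *true* triple and the *estimated* cross-ratio. Along the circle,
$$\Big|\frac{\partial}{\partial y_1}\log|\chi|\Big|=\frac{|y_2-y_3|}{|y_1-y_2|\,|y_1-y_3|}.$$
This is of order $|J|/L'$ within distance $cL'/|J|$ of $y_v$. Hence $|\bar y_v-y_v|\le C\epsilon L'/|J|$.

Let $\hat g$ be the Möbius map from the true triple to the computed triple. The computed point is $\hat g(\bar y_v)$, so
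$$e_v=(\bar y_v-y_v)+(\hat g-\mathrm{id})(\bar y_v).\tag{B.2}$$
The points of the true triple are at least $c/K$ apart, and a Möbius map depends smoothly on the two triples that define it. If the triple has error $\delta\le1/C_K$, it follows that $\|\hat g-\mathrm{id}\|_{C^1}\le C_K\delta$.

Induction over the $O(K)$ marks now gives $|e_v|\le C_K\epsilon$, first for the marks and then for all of $J$. Subtracting (B.2) for two indices with the same $\hat g$ gives (B.1). ∎

**Lemma 3 (Pattern counts).** *Let $S_1,\dots,S_4$ be disjoint sets with sizes of order $s$. Suppose the edge probabilities between them are of order $p$ and bounded away from $1$, and that $m=s^2p\ge\log^2n$. Suppose the coefficients in $N_2$ are fixed and of order $1$. Then, with probability $1-O(n^{-10})$,*
$$N_k=\Big(1+O\big(\sqrt{\log n/m}\big)\Big)\mathbb EN_k,\qquad k=1,2.$$

*Proof.* Both means are of order $m^2$. Each count is multilinear in four independent blocks of edges. With the stated probability, each block has $O(m)$ edges.

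Replace the blocks by their means one at a time, starting with the two whose edges are required to be present. At the first two replacements, the coefficient of each edge variable is at most a constant times the actual or expected number of edges in the other of these blocks. It is thus $O(m)$. At the last two replacements, it is $O(s^2p^2)=O(m)$.

The edge variances in each block sum to $O(m)$. Conditionally on the other blocks, Bernstein's inequality bounds each change by $O(m\sqrt{m\log n})$. ∎

**Lemma 4 (One scale).** *Suppose that, for every $\mathbf v\in I_1\times\dots\times I_4$,*
$$\big|(\tilde\lambda-\lambda)(\mathbf v)-(\tilde\lambda-\lambda)(\mathbf u)\big|\le\eta\le1.$$
*Then, given the earlier scales, $|\hat\lambda(\mathbf u)-\lambda(\mathbf u)|\le\eta+L^{-\sigma}$ with probability $1-O(n^{-10})$.*

*Proof.* Scale $L$ examines only pairs whose indices are between $L/2$ and $11L$ apart. Since $K>22$, no earlier scale has examined these pairs.

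Put $\ell=L\ell_0$. Vertices in different sets $S_s$ are at distance of order $\ell$, and their weights are of order $w\le\sqrt\ell$. Each is within $Cww_0\le C\ell/\sqrt L$ of its beacon. The log absolute cross-ratio of a quadruple $\mathbf i$ is therefore $\lambda(u(\mathbf i))+O(L^{-1/2})$.

Apply (3) to corresponding terms of the two expectations. For each term, the ratio lies within a factor $\exp(a\eta+CL^{-1/2})$ of $e^{a\lambda(\mathbf u)}$. All terms are positive, so
$$\Big|a^{-1}\log\frac{\mathbb EN_2}{\mathbb EN_1}-\lambda(\mathbf u)\Big|\le\eta+CL^{-1/2}.$$

We now check the conditions of Lemma 3, allowing constants to depend on $\kappa$.

- By (A.2) and the location bound, $|S_s|$ lies between two counts of vertices with weights of order $w$ in arcs of length of order $\kappa\ell$. Both counts are of order $\ell w^{-\beta}\ge\log^2n$. Chernoff's inequality gives this for all scales and all such arcs with integer endpoints, and we include that event in the initial conditioning.
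- By Lemma 1(b), the edge odds are of order $(w^2/\ell)^a\le1$.
- The function $\lambda$ varies by $O(\kappa)$ over the windows and $\eta\le1$, so the coefficients of $N_2$ are of order $1$.

For either choice of $w$ in Step 3,
$$m\asymp(\ell w^{-\beta})^2(w^2/\ell)^a=L^{2-\gamma}\log^4n.$$
The random error is therefore $o(L^{-\sigma})$. So is $CL^{-1/2}$, because $\sigma<1/2$ and $L\ge\log n$. ∎

*Proof of Theorem 2.* There are $O(n^4\log n)$ applications of Lemma 4, so with high probability all of them succeed. Let $\epsilon_L$ be the largest error at scale $L$.

At the first scale, $\tilde\lambda\equiv0$ and we may take $\eta=C\kappa$. Thus $\epsilon_{L_0}\le C_2\kappa$ for a constant $C_2$.

At a later scale, write $\epsilon=\epsilon_{L/K}$ and use the coordinates of Lemma 2. The four windows are separated by a constant independent of $K$. So $\log|\chi|$ has bounded first and second derivatives there, and
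$$(\tilde\lambda-\lambda)(\mathbf v)=\nabla\log|\chi|(y_{\mathbf v})\cdot e_{\mathbf v}+O(C_K\epsilon^2).$$
Subtract the same expression at $\mathbf u$. Using (B.1), $|J|\asymp KL'$ and $|v_s-u_s|\le\kappa L$, Lemma 4 gives
$$\epsilon_L\le\Big(\frac CK+C_K(\kappa+\epsilon_{L/K})\Big)\epsilon_{L/K}+L^{-\sigma}.\tag{B.3}$$

Choose $K$ so that $C/K\le K^{-1/2}/4$. Then choose $\kappa$ so small that $C_K(1+C_2)\kappa\le K^{-1/2}/4$, and that errors of size $C_2\kappa$ meet the smallness conditions of Lemmas 2 and 4. We claim that
$$\epsilon_L\le C_2\kappa\,(L/L_0)^{-\sigma}.$$
If this holds at scale $L/K$, the first term of (B.3) is at most half the claimed bound, because $\sigma<1/2$. The second is also at most half, because $L_0\to\infty$. This proves the claim by induction.

The largest scale is of order $M\asymp n/\ell_0$, so its error is $\tilde O(n^{-\sigma})$. By Lemma 2, the final gluing recovers every beacon to this accuracy, up to one Möbius map. Part 3 of Proposition 1 adds the term $\tilde O(w_i/n)$. ∎

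## Appendix C. Proof for Section 4.4

*Proof of Theorem 3.* Work in the graph induced by $V_0$. Call a vertex *heavy* if $w_i>C_0(4C_0^2+1)w_0$, and *middle* if it is neither light nor heavy.

A non-heavy vertex has $O(w_0^{2-\beta})=o(w_0)$ middle neighbours in expectation. Let $\mathcal T$ be the event that (A.1) holds on $V_0$ and that every non-heavy vertex has at most $w_0/2$ middle neighbours. This event is rotation invariant and has probability $1-O(n^{-10})$.

**Convergence.** On $\mathcal T$, every iterate after the start satisfies $s_i<1$ for light vertices. For all other vertices,
$$\frac{w_i}{C_0w_0}\le s_i\le\frac{C_0w_i}{w_0}.\tag{C.1}$$
Thus $\varphi(s_i)=1$ on light vertices, $\varphi(s_i)=0$ on heavy vertices, and $\psi(s_i)=0$ on both.

On the middle coordinates, (4) contracts the $\ell_1$ distance by a factor $1/2$. This is because $\varphi$ is 1-Lipschitz and each middle vertex has at most $w_0/2$ middle neighbours. So the iteration converges geometrically.

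**Bounded influence.** Generate the graph from the independent variables $(X_i,(U_{ij})_{j<i})$, where the $U_{ij}$ are uniform and $A_{ij}=\mathbf 1\{U_{ij}\le p_{ij}\}$. Changing one variable changes only one point and its incident edges.

Take two outcomes in $\mathcal T$ that differ in $f$ variables, with fixed points $s$ and $s'$. Let $\delta$ be the sum of $|s_i-s_i'|$ over the unchanged middle vertices. In each outcome, a changed vertex either is heavy and contributes nothing, or contributes at most $1/w_0$ to each of at most $w_0/2$ middle equations. Hence $\delta\le\delta/2+f$, and so $\delta\le2f$.

For an arc $I$, put
$$Z(I)=\sum_{i\in V_0:\,x_i\in I}\psi(s_i).$$
We have shown that $Z(I)$ is 3-Lipschitz on $\mathcal T$ in Hamming distance. Extend it to a 3-Lipschitz function on all outcomes, with values in $[0,n]$. McDiarmid's (1989) inequality bounds the probability that this extension deviates from its mean by $t$ by $2e^{-2t^2/(9n)}$.

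**Arc lengths.** Rotation invariance gives $\mathbb E[Z(I)\mathbf 1_{\mathcal T}]=\rho|I|$ for some $\rho\le1$. By (C.1), $\psi(s_i)=1$ whenever $w_i\in[2C_0w_0,4C_0w_0]$, so $\rho\gtrsim w_0^{-\beta}$. A union bound over integer endpoints, followed by monotonicity in $I$, shows that with high probability
$$Z(I)=\rho|I|+O(\sqrt{n\log n})\qquad\text{for every arc }I.$$

A vertex with $\psi(s_j)>0$ is located and has weight $O(w_0)$, so it lies within $C\ell_0$ of its beacon. The sum of $\psi(s_j)$ over $u(j)<u$ is therefore $\rho$ times the length of the arc from $b_0$ to $b_u$, up to $O(\sqrt{n\log n})$.

Dividing by the total recovers the beacon angles to within $\tilde O(n^{-1/2})$, up to origin and orientation. Part 3 of Proposition 1 completes the proof. ∎

## Appendix D. Proof for Section 4.5

*Proof of Theorem 4.* Draw $X=(X_i)$ from $P_0$, and let $f(\theta)=\theta+\epsilon\sin2\theta$. We deform each point by a map $\Psi(r,\theta)=(r',f(\theta))$, specified below.

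**Separation.** The map $f$ turns the square with angles $\pm\pi/4,\pm3\pi/4$ into a rectangle with cross-ratio $\cos^2(\pi/4+\epsilon)$. The derivative of this in $\epsilon$ is nonzero at $\epsilon=0$. By continuity, there are four fixed arcs around these angles such that $f$ changes the cross-ratio of any quadruple, with one point in each arc, by at least $c\epsilon$.

With high probability, each arc contains at least $cnw^{-\beta}$ vertices with weights in $[1.2w,1.8w]$, and at most $Cnw^{-\beta}$ vertices in total have weights in $[w/2,3w]$. Our deformations change weights by a factor $1+O(\epsilon)$.

Suppose that one estimate is $\delta$-accurate at weight $w$ for both $X$ and $\Psi X$. For small $c_*$, each arc then contains a vertex that is accurate for both. Möbius maps preserve the cross-ratio of the four estimated angles. So the true cross-ratios under $X$ and $\Psi X$ differ by $O(\delta)$. This is impossible when $\delta=c'\epsilon$ with $c'$ small.

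**Reduction to a divergence bound.** Let $\mathbb Q$ be the joint law of $X$ and a graph generated from $X$. Let $\mathbb Q'$ be the joint law of $X$ and a graph generated from $\Psi X$. Write $\pi(P)$ for the probability of being $c'\epsilon$-accurate under $P$. Separation gives
$$\pi(P_0)+\pi(\Psi P_0)\le1+\mathrm{TV}(\mathbb Q,\mathbb Q')+o(1).\tag{D.1}$$
Write $d'_{ij}$ for the deformed distances. The log odds are linear in distance, so when these change by at most $1$,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\lesssim\sum_{i<j}\mathbb E\big[p_{ij}(1-p_{ij})(d'_{ij}-d_{ij})^2\big].\tag{D.2}$$

**Part (a).** Define $r'$ by $\sinh r'=\sinh r/f'(\theta)$. Then $r'-r=O(\epsilon)$ and the Jacobian of $\Psi$ is $1+O(\epsilon)$. Hence $\Psi P_0\in\mathcal P$.

Put $\Delta=|\theta_i-\theta_j|$. Taylor expansion gives
$$\frac{\sin^2((f(\theta_i)-f(\theta_j))/2)}{f'(\theta_i)f'(\theta_j)\sin^2((\theta_i-\theta_j)/2)}=1+O(\epsilon\Delta).$$
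So the second term of (1) changes by a factor $1+O(\epsilon\Delta)$, while the first changes by a factor $1+O(\epsilon)$. With $\zeta=e^{|r_i-r_j|-d_{ij}}\le1$, we obtain
$$|d'_{ij}-d_{ij}|\lesssim\epsilon(\Delta+\zeta)\qquad\text{when }d_{ij}\ge1.$$

Since $\gamma\le a$, Lemma 1(a) gives $p_{ij}\lesssim(w_iw_j/(n\Delta))^\gamma$. Since $\gamma\le\beta$, we also have $\mathbb Ew_i^\gamma\lesssim\log n$. Therefore
$$\mathbb E[p_{ij}\Delta^2]\lesssim n^{-\gamma}\log^2n.$$
By (2), $\zeta\lesssim\min\{1,e^{-2\min(r_i,r_j)}\Delta^{-2}\}$. Integrating over the angle gives
$$\mathbb E\zeta\lesssim\mathbb Ee^{-r_i}\asymp n^{-2}\,\mathbb Ew_i^2\lesssim n^{-\beta}.$$

A pair with $d_{ij}<1$ has $\zeta\ge1/e$, $|d'_{ij}-d_{ij}|\le1$ and $1-p_{ij}\lesssim n^{-a}$. Such pairs contribute $O(n^{2-\beta-a})=o(1)$ to (D.2). In total,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q')\lesssim\epsilon^2n^{2-\gamma}\log^2n+o(1).$$
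Take $\epsilon$ to be a small multiple of $n^{-\sigma}/\log n$. Pinsker's inequality makes the total variation in (D.1) at most $1/10$. One of the two success probabilities is then below $2/3$.

**Part (b).** Take $r'=r$. By (1), $\cosh d_{ij}-1$ changes by a factor $1+O(\epsilon)$, so $|d'_{ij}-d_{ij}|\lesssim\epsilon$. The expected number of edges is $O(n)$, and (D.2) is therefore $O(n\epsilon^2)$.

The density of $\Psi P_0$ relative to $P_0$ is $1+O(\epsilon)$. So the divergence between their $n$-fold products is also $O(n\epsilon^2)$.

Take $\epsilon$ to be a small multiple of $n^{-1/2}$, so that both total variation distances are at most $1/10$. Then $\pi(\Psi P_0)\ge\pi(P_0)-1/10$, and (D.1) gives $\pi(P_0)\le3/5+o(1)$. ∎
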